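# Efficient algorithms for learning sums of functions with bounded variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal F_d$ consist of the $[0,1]$-valued functions $f_1(x^{(1)})+\dots+f_d(x^{(d)})$ whose components have total variations adding up to at most 1. For all $d$ and $m$, we determine to within absolute constant factors the least expected absolute error with which $\mathcal F_d$ can be learned from $m$ noise-free examples drawn from an arbitrary distribution. It is $\Theta(1/m)$ for $d\le2$, and
$$\Theta\left(\frac{\sqrt{d\ln(em/d)}}{m}\right)$$
for $3\le d\le m$. Thus Long's $1/m$ rate for one variable extends to two variables and fails for three, although the three classes have fat-shattering dimensions of the same order. The optimal rate is attained in polynomial time by the median of three hypotheses found by linear programming. We also give a polynomial-time PAC algorithm whose error is optimal in the dimension, the sample size and the confidence simultaneously.

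*Key words:* Statistical learning theory, sample complexity, bounded variation, additive models, decision stumps, discrepancy.

## 1 Introduction

A standard way to carry a regularity assumption from one variable to many is to add up functions of the individual variables. This paper studies the class $\mathcal F_d$ of $[0,1]$-valued sums of $d$ such functions, with total variations adding up to at most 1. It contains all convex combinations of decision stumps, and all $[0,1]$-valued additive functions that are monotone in each variable. Errors are measured with the absolute loss. Nothing is assumed about the joint distribution of the variables.

In the prediction model [9], an algorithm sees the values of an unknown member of the class at $m$ random points, and is charged its expected error at one more. For $d=1$, Posner and Kulkarni [17] placed the optimal error between $\Omega(1/m)$ and $O((\log m)/m)$, and Long [15] removed the logarithm. We settle the problem for every $d$. Let
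$$R(d,m)=\begin{cases}1&\text{if } d\le2,\\[2pt] \sqrt{\min\{d,m\}\,\bigl(1+|\ln(m/d)|\bigr)}&\text{if } d\ge3.\end{cases}$$
Theorems 8 and 15 show that the optimal error is
$$\Theta\left(\min\left\{1,\frac{R(d,m)}{m}\right\}\right),$$
with constants independent of $d$ and $m$. For fixed $d\ge3$ this is $\Theta(\sqrt{\log m}/m)$. When $d\ge6$, the same formula holds for the monotone members of $\mathcal F_d$.

Additive models with bounded variation have mostly been analyzed with noisy labels, where the rates are polynomially slower (see [18]). General results for noise-free regression [1,4,10] are stated in terms of dimensions measured at a single scale $\gamma$. For convex combinations of stumps, Alon, Gonen, Hazan and Moran [3] bounded such a dimension by $O(d/\gamma)$. Høgsgaard, Larsen and Zou [10] bound the probability of an error larger than $\gamma$ by a constant times the $\gamma$-graph dimension divided by $m$. Integrating over $\gamma$ gives at best $O((\log m)/m)$ for fixed $d$, and we know of no earlier lower bound for fixed $d$ beyond $\Omega(1/m)$. The order of the fat-shattering dimension cannot decide the matter, since it is $1/\gamma$ for every fixed $d$ (see the remark after Lemma 5).

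Our analysis uses the discrepancy of the $d$ orders obtained by sorting a sample on each variable. For two orders of $n$ points there is a $\pm1$ coloring with bounded prefix sums [20]. For three orders, Newman, Neiman and Nikolov [16] showed that some prefix sum may have to be $\Omega(\log n)$. Spencer, Srinivasan and Tetali [21] proved an upper bound of $O(\sqrt d\log n)$ by repeatedly coloring a constant fraction of the points at cost $O(\sqrt d)$. Learning calls for something between a partial and a full coloring: we must color a constant fraction of the points as measured by *arbitrary weights*. We show that this costs $O(R(d,n))$.

Discrepancy was related to single-scale dimensions in [3]. We convert it directly into an error bound, with no sum over scales. The algorithm fits three disjoint parts of the sample and takes the pointwise median, as in [10] and, for classification, [2]. It tolerates imperfect labels, at the price of a constant times the error of the best member of $\mathcal F_d$.

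The lower bound combines the Haar basis with a Hadamard matrix. The Haar matrix has been used for discrepancy lower bounds by Kunisky [11] and, in Kronecker products, by Li and Nikolov [13]. Franks [6] found a $\sqrt{\log n}$ lower bound for the root-mean-square discrepancy of six orders. When $d$ is much larger than $m$, we use a known property of random polytopes [14] instead.

For the PAC model, we combine our prediction algorithm with a transformation from [1]. The result runs in polynomial time and has error $O((R(d,m)+\ln(1/\delta))/m)$ with probability $1-\delta$, which is again optimal. In particular, for small $\epsilon$ and $\delta$ and $3\le d\le1/\epsilon^2$, the sample complexity of $\mathcal F_d$ is
$$\Theta\left(\frac1\epsilon\left(\sqrt{d\ln\frac{e}{\epsilon^2d}}+\ln\frac1\delta\right)\right).$$

## 2 Preliminaries

The letters $c$ and $C$ stand for positive absolute constants, which may change from line to line. For a vector $a$ and a set $I$ of indices, $a(I)=\sum_{i\in I}a_i$. We write $z_+=\max\{z,0\}$.

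For $g:\mathbf Q\to\mathbf R$, let $V(g)$ be the supremum of $\sum_i|g(u_{i+1})-g(u_i)|$ over finite increasing sequences of rationals. The class $\mathcal F_d$ consists of all $f:\mathbf Q^d\to[0,1]$ that can be written as
$$f(x)=\sum_{k=1}^d f_k(x^{(k)})\qquad\text{with}\qquad\sum_{k=1}^dV(f_k)\le1.$$

An *example* is an element of $\mathbf Q^d\times[0,1]$. A *learning algorithm*, which may be randomized, maps a sequence of examples to a *hypothesis* $h:\mathbf Q^d\to[0,1]$. As in [15], distributions of examples are discrete. Statements about running time assume rational inputs written in binary.

For a distribution $P$ on examples and a distribution $D$ on $\mathbf Q^d$, put
$$\mathbf{er}_P(h)=\int|h(x)-y|\,dP(x,y),\qquad\|h-f\|_D=\int|h-f|\,dD.$$
The optimal error in the prediction model is
$$M(\mathcal F,m)=\inf_A\ \sup_{f\in\mathcal F,\,D}\ \mathbf E\|h-f\|_D,$$
where $h$ is the output of $A$ on $m$ points drawn independently from $D$ and labeled by $f$.

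The function $R(d,m)$ is at least 1 and is nondecreasing in $m$.

## 3 Balancing several orders

Suppose that a finite set $B$ carries $d$ linear orders. For $a\in\mathbf R^B$, let $\mathrm{disc}(a)$ be the largest value of $|a(I)|$ over all prefixes $I$ of all the orders. A vector indexed by a subset of $B$ is extended by zeros.

A *run* in a list is a set of consecutive entries. It is *dyadic* if it consists of entries $l2^s+1,\dots,(l+1)2^s$ for some integers $l,s\ge0$. A list of length $u$ has at most $u/2^s$ dyadic runs of length $2^s$. Every run is a disjoint union of dyadic runs, with at most two of each length.

Let $\psi(\lambda)=-\ln\Pr(|Z|\le\lambda)$, where $Z$ is standard normal. Standard estimates give
$$\psi(\lambda)\le C\lambda^{-8}\quad(\lambda>0),\qquad\psi(\lambda)\le2e^{-\lambda^2/2}\quad(\lambda\ge1).\tag{1}$$
The first lemma is a form of the partial coloring method of Gluskin [8] and Giannopoulos [7].

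**Lemma 1** *Let $H\subseteq\mathbf R^b$ be a subspace of dimension at least $b/2$. Let $I_1,\dots,I_N$ be nonempty sets of indices, and let $\lambda_1,\dots,\lambda_N>0$ satisfy $\sum_j\psi(\lambda_j)\le Kb$. Then some $a\in H\cap[-1,1]^b$ has $|a(I_j)|\le\lambda_j\sqrt{|I_j|}$ for all $j$, and $\|a\|_1\ge e^{-4K-6}b/2$.*

**Proof:** Let $r=\dim H$, and give $H$ its standard Gaussian measure. Each coordinate has variance at most 1, and $a(I_j)$ has variance at most $|I_j|$. Šidák's inequality [19] says that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Since $\psi(1)<1$, the set of $a\in H\cap[-1,1]^b$ obeying the $N$ constraints has measure at least $e^{-(K+1)b}\ge e^{-(2K+2)r}$.

A centered ball of radius $\rho\sqrt r$ has measure at most $(\rho\sqrt e)^r$, which is smaller than this when $\rho=e^{-2K-3}$. So the set contains a point with $\|a\|_1\ge\|a\|_2^2\ge\rho^2r$. □

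**Lemma 2** *For any $d$ orders on $b\le d$ elements, there is an $a\in[-1,1]^b$ with $\|a\|_1\ge cb$ and $\mathrm{disc}(a)\le C\sqrt{b\ln(ed/b)}$.*

**Proof:** Let $\ell=\ln(ed/b)\ge1$ and $z_s=b/2^s$. Give each dyadic run of length $2^s$, in each order, the parameter $\lambda=2\sqrt\ell\,z_s^{1/4}$. By (1), the sum of $\psi(\lambda)$ over these runs is at most
$$d\sum_{2^s\le b}2z_se^{-2\ell\sqrt{z_s}}\le2de^{-\ell}\sum_{2^s\le b}z_se^{-\sqrt{z_s}}\le Cb.$$
Apply Lemma 1 with $H=\mathbf R^b$. Splitting a prefix into dyadic runs bounds its sum by $4\sqrt\ell\,b^{1/4}\sum_{2^s\le b}2^{s/4}\le C\sqrt{b\ell}$. □

The next lemma is the heart of the upper bound. Coloring $J$ blocks separately and combining them with random signs would make a typical prefix sum $O(\sqrt{dJ})$. To obtain this for every prefix, we let each block move a prefix sum by only a small fraction of its remaining distance to a barrier. We track that distance with an inverse power, a familiar kind of potential in discrepancy theory (see [5]).

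**Lemma 3** *Let $B$ be the disjoint union of nonempty blocks $B_1,\dots,B_J$, whose sizes satisfy $b_{j+1}=2b_j$. For any $d$ orders on $B$, there is a random $a\in[-1,1]^B$ such that $\mathrm{disc}(a)\le16\sqrt{dJ}$ always holds, and*
$$\mathbf E\sum_{i\in B_j}|a_i|\ge cb_j\qquad\text{for every }j.$$

**Proof:** Put
$$w=16d,\qquad\theta=\frac1{4\sqrt J},\qquad\Delta=\frac{\sqrt w}\theta=16\sqrt{dJ}.$$
Each order has *positions* $0,\dots,|B|$. Position $t$ stands for the prefix of length $t$, and the $t$th element lies between positions $t-1$ and $t$. A *window* is a set of consecutive positions of one order. An element is *inside* a window if the positions on both sides of it belong to the window.

We first construct nested, nonrandom partitions of the positions into windows. At stage 0, each order is a single window. At stage $j$, give each element of $B_l$ the load $2^{(j-l)/2}$ if $l\le j$, and load 0 otherwise. Scan each window of stage $j-1$ from left to right. Whenever adding the next position would bring the load inside the current window above $w$, make a cut and start a new window at that position. This ensures that, for $l\le j$,
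$$\text{at most }w2^{-(j-l)/2}\text{ elements of }B_l\text{ are inside any stage-}j\text{ window.}\tag{2}$$

The total load at stage $j$ is $b_j\sum_{l\le j}2^{-(j-l)/2}<4b_j$. Each cut can be charged a load greater than $w$, namely that of the window just closed together with the element at the cut. Within one order, these charges are disjoint. The number of cuts made in all orders during stages $1,\dots,j$ is therefore at most
$$d\sum_{l\le j}\frac{4b_l}w\le\frac{b_j}2.\tag{3}$$

Next we construct $a=\sum_j\varepsilon_ja^j$. Here the $\varepsilon_j$ are independent uniform signs, and $a^j\in[-1,1]^{B_j}$ is determined by $\varepsilon_1,\dots,\varepsilon_{j-1}$. Let $S_j(t)$ be the prefix sum of $\sum_{l\le j}\varepsilon_la^l$ at position $t$, so that $S_0=0$. For a window $\omega$, define the slacks
$$s_j^\pm(\omega)=\Delta-\max_{t\in\omega}\bigl(\pm S_j(t)\bigr),\qquad s_j(\omega)=\min\{s_j^+(\omega),s_j^-(\omega)\}.$$
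Choose $a^j\in[-1,1]^{B_j}$ to maximize $\|a^j\|_1$, subject to two conditions for each stage-$j$ window $\omega$:

(i) the prefix sum of $a^j$ at the first position of $\omega$ is zero;

(ii) $|a^j(I)|\le\theta\,s_{j-1}(\omega)\,(|I|/w)^{1/4}$ for each run $I$ in the list of elements of $B_j$ inside $\omega$.

If the slacks $s_{j-1}$ are positive, the zero vector is feasible. By (i), (ii) and (2), the prefix sums of $a^j$ on $\omega$ have absolute value at most $\theta s_{j-1}(\omega)$, so the slacks stay positive. By induction the construction is well defined, and $\mathrm{disc}(a)<\Delta$.

We claim that every stage-$j$ window $\omega$ satisfies
$$\mathbf E\,\bigl(\Delta/s_{j-1}(\omega)\bigr)^8\le C.\tag{4}$$
Fix $1\le l<j$, and let $\omega'$ be the stage-$l$ window containing $\omega$. Then $s_{l-1}(\omega')\le s^+_{l-1}(\omega)$. Hence the prefix sum of $a^l$ at the first position of $\omega$ equals $\xi s^+_{l-1}(\omega)$, where $|\xi|\le\theta$ and $\xi$ is determined by $\varepsilon_1,\dots,\varepsilon_{l-1}$. By (ii) for $\omega'$ and (2) for $\omega$, the other prefix sums of $a^l$ on $\omega$ differ from this one by at most $\zeta_ls^+_{l-1}(\omega)$, where $\zeta_l=\theta2^{-(j-l)/8}$. Thus
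$$s_l^+(\omega)\ge(1-\varepsilon_l\xi-\zeta_l)\,s_{l-1}^+(\omega).$$
We have $|\varepsilon_l\xi+\zeta_l|\le2\theta\le1/2$, and $(1-z)^{-8}\le1+8z+Cz^2$ for $|z|\le1/2$. Averaging over $\varepsilon_l$ gives
$$\mathbf E\,s_l^+(\omega)^{-8}\le\exp(8\zeta_l+C\theta^2)\ \mathbf E\,s_{l-1}^+(\omega)^{-8}.$$
Since $\sum_{l<j}\zeta_l\le3$, $J\theta^2=1/16$ and $s_0^+(\omega)=\Delta$, we get $\mathbf E\,s^+_{j-1}(\omega)^{-8}\le C\Delta^{-8}$. The same argument applies to $s^-$, proving (4).

Finally, we bound $\|a^j\|_1$ from below. Condition (i) is vacuous for the first window of each order, so by (3) it defines a subspace of dimension at least $b_j/2$. Because $2/(1-2^{-1/4})<13$, condition (ii) holds if every dyadic run satisfies it with the right side divided by 13. In the notation of Lemma 1, a dyadic run of length $2^v$ inside $\omega$ then has parameter
$$\lambda=\frac{s_{j-1}(\omega)}{13\Delta}\left(\frac w{2^v}\right)^{1/4}.$$
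Let $u_\omega\le w$ be the number of elements of $B_j$ inside $\omega$. By (1), the sum of $\psi(\lambda)$ over all these runs is at most
$$C\sum_\omega\left(\frac\Delta{s_{j-1}(\omega)}\right)^8\sum_{2^v\le w}\frac{u_\omega}{2^v}\left(\frac{2^v}w\right)^2\le C\sum_\omega\left(\frac\Delta{s_{j-1}(\omega)}\right)^8\frac{u_\omega}w.$$
As $\sum_\omega u_\omega\le db_j$, (4) shows that the expectation of this quantity is at most $Cb_j$. By Markov's inequality and Lemma 1, $\|a^j\|_1\ge cb_j$ with probability at least $1/2$. □

**Lemma 4** *There is an absolute constant $\kappa\in(0,1]$ with the following property. For any $d$ orders on $n$ elements and any weights $\gamma_i\ge0$, some $a\in[-1,1]^n$ satisfies*
$$\sum_i\gamma_i|a_i|\ge\kappa\sum_i\gamma_i\qquad\text{and}\qquad\mathrm{disc}(a)\le CR(d,n).$$

**Proof:** For $d\le2$ we use the classical argument [20]. In each order, match the first element with the second, the third with the fourth, and so on. The union of two matchings is bipartite, and a proper $\pm1$ coloring of it has discrepancy at most 1.

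Now let $d\ge3$. List the elements by decreasing weight, and divide the list into blocks of sizes $1,2,4,\dots$. Complete the last block with dummy elements of weight zero, placed at the end of every order. Each block has size at most $n$.

Apply Lemma 2 separately to each block of size at most $d$. The resulting bounds sum to at most $C\sqrt{b\ln(ed/b)}\le CR(d,n)$, where $b=\min\{d,n\}$. If there are larger blocks, there are at most $1+\log_2(n/d)$ of them, and we apply Lemma 3 to these together. The sum $a$ of all the vectors obtained has $\mathrm{disc}(a)\le CR(d,n)$, and
$$\mathbf E\sum_i\gamma_i|a_i|\ge c\sum_{\text{blocks }B'}|B'|\min_{i\in B'}\gamma_i.$$
The weight of the first block equals its term in the last sum. The weight of any other block is at most twice the term of its predecessor. So the sum is at least $\frac13\sum_i\gamma_i$. Choose an outcome that does at least as well as the expectation, and delete the dummies. □

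Call a set $G\subseteq\mathbf R^n$ *$\Delta$-balanced* if, for all weights $\gamma_i\ge0$, there is an $a\in[-1,1]^n$ that vanishes wherever $\gamma$ does and satisfies
$$\sum_i\gamma_i|a_i|\ge\kappa\sum_i\gamma_i\qquad\text{and}\qquad|\langle a,g\rangle|\le\Delta\ \text{ for all }g\in G.$$

**Lemma 5** *For any $x_1,\dots,x_n\in\mathbf Q^d$, the set $\{(f(x_1),\dots,f(x_n)):f\in\mathcal F_d\}$ is $CR(d,n)$-balanced.*

**Proof:** Discard the indices of weight zero; if none remain, take $a=0$. Sort the rest on each variable, breaking ties arbitrarily, and take $a$ from Lemma 4. Let $x_*$ be the coordinatewise maximum of the remaining points. Summation by parts in the $k$th order gives
$$\Bigl|\sum_ia_if_k(x_i^{(k)})-f_k(x_*^{(k)})\sum_ia_i\Bigr|\le V(f_k)\,\mathrm{disc}(a).$$
Summing over $k$ and using $0\le f(x_*)\le1$, we get $|\sum_ia_if(x_i)|\le2\,\mathrm{disc}(a)$. □

The same calculation, with Lemma 3 applied to a single block, shows that any $n$ points shattered with margin $\gamma$ satisfy $\gamma n\le C\sqrt d$. Since $\mathcal F_1$ already shatters $\Omega(1/\gamma)$ points, the fat-shattering dimension of $\mathcal F_d$ is $\Theta(1/\gamma)$ for each fixed $d$.

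## 4 The prediction model

Fix any deterministic rule that, given a sample, returns a member of $\mathcal F_d$ with the least total absolute error on it. Algorithm $A^{\rm med}$ applies this rule to three disjoint groups of $\lfloor m/3\rfloor$ examples, and outputs the pointwise median of the three results. If $m<3$, it outputs the constant $1/2$.

A set $G\subseteq\{-1,1\}^T$ *shatters* $U\subseteq T$ if every sign pattern on $U$ is the restriction of a member of $G$. We need a weighted consequence of the edge counting argument of [9].

**Lemma 6** *If $G\subseteq\{-1,1\}^T$ has $|G|\ge\frac342^{|T|}$, and $\gamma_i\ge0$ for $i\in T$, then $G$ shatters a set $U$ with $\gamma(U)\ge\gamma(T)/3$.*

**Proof:** See Appendix A. □

The next lemma limits how often a vector from a balanced set can be large, when it is forced to vanish on a random half of the coordinates. Each coordinate has its own threshold for "large", which lets us treat all scales at once.

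**Lemma 7** *Let $\{g(\sigma):\sigma\in\{-1,1\}^n\}\subseteq\mathbf R^n$ be $\Delta$-balanced, with $g_i(\sigma)=0$ whenever $\sigma_i=-1$. Given $q_1,\dots,q_n\ge0$, let $p_i=\Pr(|g_i(\sigma)|\ge q_i)$ for uniform $\sigma$. Then for $0<p\le1/2$,*
$$\sum_{i:\,p_i\ge p}p_iq_i\le C\Delta\ln(1/p).$$

**Proof:** We begin by permuting the vectors $g(\sigma)$, as in the usual proof of the contraction principle [12]. For $i=1,\dots,n$ in turn, consider each pair $\sigma^+,\sigma^-$ that differ only in coordinate $i$, with $\sigma_i^\pm=\pm1$. If $g_i(\sigma^+)<0$, exchange the vectors assigned to $\sigma^+$ and $\sigma^-$.

An exchange at step $i$ does not alter the sign $\sigma_j$ attached to a vector for any $j\ne i$. So $g_i(\sigma^-)=0$ still holds when step $i$ begins, and later steps preserve what step $i$ achieves. At the end,
$$\sigma_ig_i(\sigma)=|g_i(\sigma)|\qquad\text{for all }i,\sigma.$$
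The numbers $p_i$ are unchanged.

Let $I=\{i:p_i\ge p\}$. For $i\in I$, put $\gamma_i=p_iq_i$ and
$$\rho_i(\sigma)=\frac{\mathbf 1[|g_i(\sigma)|\ge q_i]+\mathbf 1[|g_i(-\sigma)|\ge q_i]}{2p_i}.$$
This is a probability density with respect to the uniform distribution. It is even, and bounded by $1/p$. With $\bar g(\sigma)=(g(\sigma)-g(-\sigma))/2$, we have
$$\sigma_i\bar g_i(\sigma)\ge\gamma_i\rho_i(\sigma).\tag{5}$$

Form $T\subseteq I$ by including each index independently with probability $\tau=\kappa^2/(288\ln(1/p))$. For $s\in\{-1,1\}^T$, let $\rho_{i,T}(s)=\mathbf E[\rho_i(\sigma)\mid\sigma_T=s]$. We show that $\rho_{i,T}$ is usually close to 1.

Fix $i$, and order the coordinates with $i$ first. Let $\beta_j\ge0$ be $\ln2$ minus the entropy of $\sigma_j$ given all earlier coordinates, when $\sigma$ has density $\rho_i$. Evenness gives $\beta_i=0$. By the chain rule, $\sum_j\beta_j$ is the relative entropy of $\rho_i$ with respect to the uniform distribution, which is at most $\ln(1/p)$. Conditioning on fewer coordinates does not decrease entropy, so the relative entropy of $\rho_{i,T}$ is at most $\sum_{j\in T}\beta_j$. Given $i\in T$, this has expectation at most $\tau\ln(1/p)$. The inequalities of Pinsker and Jensen now give, for uniform $s$,
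$$\mathbf E\bigl[(1-\rho_{i,T}(s))_+\ \big|\ i\in T\bigr]\le\sqrt{\tfrac12\tau\ln(1/p)}=\frac\kappa{24}.\tag{6}$$

Fix $T$. Let $Z_T(s)=\sum_{i\in T}\gamma_i(1-\rho_{i,T}(s))_+$, and let $\bar Z_T$ be its mean over $s$. The set $G=\{s:Z_T(s)\le4\bar Z_T\}$ contains at least three quarters of all sign patterns. By Lemma 6, it shatters some $U\subseteq T$ with $\gamma(U)\ge\gamma(T)/3$.

Take $a$ from the definition of a balanced set, using the weights $\gamma_i$ on $U$ and zero elsewhere. Choose $s\in G$ with $s_ia_i=|a_i|$ for all $i\in U$. By (5),
$$\Delta\ge\mathbf E[\langle a,\bar g(\sigma)\rangle\mid\sigma_T=s]\ge\sum_{i\in U}|a_i|\gamma_i\rho_{i,T}(s)\ge\frac\kappa3\gamma(T)-4\bar Z_T.$$
Averaging over $T$ and using (6) yields $\Delta\ge\kappa\tau\gamma(I)/6$, as required. □

**Theorem 8** *Let $P$ be a distribution on examples, with marginal $D$ on $\mathbf Q^d$. Let $h$ be the output of $A^{\rm med}$ on $m$ independent draws from $P$. Then for every $f\in\mathcal F_d$,*
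$$\mathbf E\|h-f\|_D\le C\left(\frac{R(d,m)}m+\mathbf{er}_P(f)\right).$$
*In particular, $M(\mathcal F_d,m)\le C\min\{1,R(d,m)/m\}$.*

**Proof:** We may assume $n=\lfloor m/3\rfloor\ge1$. Let $h_1$ be the hypothesis fitted to $n$ independent examples. For $0<u<1$, define
$$q_u(x)=\max\bigl\{t\ge0:\Pr(|h_1(x)-f(x)|\ge t)\ge u\bigr\}.$$
These quantiles play the part of the pointwise error probabilities in [2]. We first bound their integrals.

Draw $2n$ independent examples $(x_i,y_i)$ and $(x'_i,y'_i)$, $1\le i\le n$. For $\sigma\in\{-1,1\}^n$, form the sample whose $i$th entry is $(x_i,y_i)$ if $\sigma_i=-1$, and $(x_i',y_i')$ otherwise. Let $h_\sigma$ be the hypothesis fitted to it, and set
$$g_i(\sigma)=\mathbf 1[\sigma_i=1]\,\bigl(h_\sigma(x_i)-f(x_i)\bigr).$$
Let $\eta$ be the total absolute error of $f$ on all $2n$ examples. Since $h_\sigma$ fits its own sample at least as well as $f$ does,
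$$\sum_{i:\,\sigma_i=-1}|h_\sigma(x_i)-f(x_i)|\le2\eta.$$
By Lemma 5, the vectors $g(\sigma)$ therefore form a $(CR(d,n)+2\eta)$-balanced set.

Define $p_i$ as in Lemma 7, with thresholds $q_u(x_i)$. Given $x_i$ and $\sigma_i=1$, the hypothesis $h_\sigma$ is distributed as $h_1$. Hence $\mathbf E[p_i\mid x_i]\ge u/2$, and so
$$\mathbf E\bigl[p_i\mathbf 1[p_i\ge u/4]\ \big|\ x_i\bigr]\ge u/4.$$
Apply Lemma 7 with $p=u/4$ and take expectations. As $\mathbf E\eta=2n\,\mathbf{er}_P(f)$, we obtain
$$\int q_u\,dD\le\frac{C\ln(4/u)}u\left(\frac{R(d,n)}n+\mathbf{er}_P(f)\right).\tag{7}$$

For fixed $x$, the function $u\mapsto q_u(x)$ is nonincreasing, and at a uniform $u$ it has the distribution of $|h_1(x)-f(x)|$. The error $|h(x)-f(x)|$ is at most the median of three independent copies of this variable. The median of three independent uniform variables has density $6u(1-u)$, so
$$\mathbf E\|h-f\|_D\le\int_0^16u\int q_u\,dD\,du.$$
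The theorem follows from (7), because $\int_0^1\ln(4/u)\,du$ is finite. □

It remains to supply a fitting rule. We adapt the linear program of [15].

**Proposition 9** *A member of $\mathcal F_d$ with the least total absolute error on a given sample exists, and can be found in polynomial time.*

**Proof:** Let $u_{k,1}<u_{k,2}<\cdots$ be the distinct values of the $k$th variable in the sample, and write $x_i^{(k)}=u_{k,j(i,k)}$. Over variables $v_{k,j}$, $l_k$ and $r_k$, minimize $\sum_i\bigl|y_i-\sum_kv_{k,j(i,k)}\bigr|$ subject to
$$\sum_{k,j}|v_{k,j+1}-v_{k,j}|\le1,\qquad l_k\le v_{k,j}\le r_k,\qquad\sum_kl_k\ge0,\qquad\sum_kr_k\le1.$$
With one additional variable for each absolute value, this is a linear program of polynomial size.

Given a feasible solution, let $f_k(u)=v_{k,j}$, where $u_{k,j}$ is the sample value nearest to $u$ (the smaller one in case of a tie). The sum of these components lies in $\mathcal F_d$, and its error on the sample is the objective value.

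Conversely, given $f\in\mathcal F_d$, take $v_{k,j}=f_k(u_{k,j})$, $l_k=\min_jv_{k,j}$ and $r_k=\max_jv_{k,j}$. This solution is feasible, since $\sum_kl_k$ and $\sum_kr_k$ are values of $f$. Its objective value is the error of $f$. □

## 5 The PAC model

We now seek a bound that holds with probability $1-\delta$, and in which $\ln(1/\delta)$ is added to $R(d,m)$ rather than multiplied by it. For a sample $S$, let $S^{-i}$ be $S$ without its $i$th example, and let $S_{\le t}$ consist of its first $t$ examples. The following is the main theorem of [1], specialized to the absolute loss.

**Lemma 10 ([1])** *Let $A$ be a deterministic algorithm whose output does not depend on the order of its input. Suppose that $L_n$ is nondecreasing and that, for every $n$ and every sample $S$ of size $n$ labeled by a member of $\mathcal F$,*
$$\sum_{i=1}^n|A(S^{-i})(x_i)-y_i|\le L_n.$$
*Let $m$ be a multiple of 4, and let $S$ consist of $m$ independent draws from $D$ labeled by $f\in\mathcal F$. Then with probability at least $1-\delta$,*
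$$\frac4{3m}\sum_{t=m/4}^{m-1}\|A(S_{\le t})-f\|_D\le C\,\frac{L_m+\ln(2/\delta)}m.$$

**Theorem 11** *There is a randomized polynomial-time algorithm with the following property. For all $d$, $m$, $D$, $f\in\mathcal F_d$ and $\delta\in(0,1)$, given $m$ independent draws from $D$ labeled by $f$, with probability at least $1-\delta$ it outputs an $h$ with*
$$\|h-f\|_D\le C\,\frac{R(d,m)+\ln(1/\delta)}m.$$

**Proof:** Given $t\ge1$ examples, let $A$ return the expected output of $A^{\rm med}$ on $t$ examples drawn from them uniformly with replacement. On the empty sample, let it return $1/2$. The output of $A$ does not depend on the order of its input.

Consider a sample $S$ of size $n\ge2$ labeled by a member of $\mathcal F_d$. Let $h'$ be the output of $A^{\rm med}$ on $n-1$ uniform draws from $S$. These draws miss index $i$ with probability $(1-1/n)^{n-1}\ge1/e$, and conditioned on that event the mean of $h'$ is $A(S^{-i})$. By Jensen's inequality and Theorem 8,
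$$\sum_i|A(S^{-i})(x_i)-y_i|\le e\sum_i\mathbf E|h'(x_i)-y_i|\le CR(d,n).$$
The same bound is trivial for $n=1$.

The theorem is trivial for $m<4$, so after discarding at most three examples we may assume that 4 divides $m$. Let $\bar h$ be the average of $A(S_{\le t})$ over $m/4\le t<m$. By Lemma 10 and convexity, $\bar h$ satisfies the required bound with probability at least $1-\delta/2$.

Now $\bar h$ is the mean of a random hypothesis that can be generated in polynomial time: choose $t$, resample $S_{\le t}$, and run $A^{\rm med}$. Let $h$ be the average of $m^2$ independent such hypotheses. Given $S$, the variance of each $h(x)$ is at most $1/m^2$, so $\mathbf E\|h-\bar h\|_D\le1/m$. Changing one of the hypotheses changes $\|h-\bar h\|_D$ by at most $1/m^2$. By the bounded differences inequality, with probability at least $1-\delta/2$,
$$\|h-\bar h\|_D\le\frac{1+\sqrt{\ln(2/\delta)}}m.$$
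The triangle inequality finishes the proof. □

## 6 A lower bound

Say that $\mathcal F$ *contains a box of size $\Gamma$ on $n$ points* if there are $x_0,x_1,\dots,x_n$, and positive $\gamma_1,\dots,\gamma_n$ with sum $\Gamma$, such that for every $b\in\{-1,1\}^n$ some $f_b\in\mathcal F$ has
$$f_b(x_0)=\tfrac12,\qquad f_b(x_i)=\tfrac12+b_i\gamma_i\quad(1\le i\le n).$$
The points are necessarily distinct. A box in $\mathcal F_d$ gives one in $\mathcal F_{d'}$ for every $d'\ge d$, by ignoring the extra variables. The usual argument about unseen points gives the following.

**Lemma 12** *Suppose that $\mathcal F$ contains a box of size $\Gamma$ on at most $m$ points. Then for every algorithm there are $f\in\mathcal F$ and $D$ such that, after $m$ examples, $\|h-f\|_D\ge\Gamma/(16m)$ with probability at least $1/8$.*

**Proof:** Give mass $1/(2m)$ to each of $x_1,\dots,x_n$, and the rest to $x_0$. Choose $b$ uniformly. Each $x_i$ with $i\ge1$ is absent from the sample with probability at least $1/2$, and in that case $b_i$ is independent of $h$. So
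$$Z=\sum_i\gamma_i\,\mathbf 1\bigl[b_i(h(x_i)-\tfrac12)\le0\bigr]$$
has mean at least $\Gamma/4$. Since $Z\le\Gamma$, we have $Z\ge\Gamma/8$ with probability at least $1/8$, and this remains true for some fixed $b$. Finally, $\|h-f_b\|_D\ge Z/(2m)$. □

The next lemma shows why three variables differ from two. With three, a single example can evaluate a second difference of a function, and so isolate one Haar coefficient of its derivative.

**Lemma 13** *Let $r$ be a power of 2, and let $L\ge1$ be an integer. Then $\mathcal F_{4r}$ contains a box of size $\sqrt{rL}/8$ on $r(2^L-1)$ points. For $r=1$, so does $\mathcal F_3$.*

**Proof:** Let $I$ range over the $2^L-1$ dyadic subintervals of $[0,1)$ of length greater than $2^{-L}$, and write $|I|$ for the length. Note that $\sum_I|I|=L$. If $I=[\alpha,\beta)$ has midpoint $\mu$, let $\chi_I$ be $-1$ on $[\alpha,\mu)$, $+1$ on $[\mu,\beta)$, and 0 elsewhere. These functions are orthogonal, with $\int\chi_I^2=|I|$. If $\Phi(u)=\int_{-\infty}^u\phi$, then
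$$\Phi(\alpha)-2\Phi(\mu)+\Phi(\beta)=\int\phi\,\chi_I.\tag{8}$$

Let $H$ be an $r\times r$ Hadamard matrix, and divide the variables into $r$ groups of four. For each $I$ and each $1\le j\le r$, define a point $x_{I,j}$ whose $k$th group is
$$(\alpha,\mu,\mu,\beta)\ \text{ if }H_{jk}=1,\qquad(\mu,\alpha,\beta,\mu)\ \text{ if }H_{jk}=-1.$$
Let $x_0=0$ and $\theta=1/(8\sqrt{rL})$. Given signs $b_{I,j}$, put
$$\phi_k=\frac\theta r\sum_{I,j}H_{jk}b_{I,j}\chi_I,\qquad\Phi_k(u)=\int_{-\infty}^u\phi_k,$$
and
$$f_b(x)=\frac12+\sum_{k=1}^r\Bigl(\Phi_k(x^{(k,1)})-\Phi_k(x^{(k,2)})-\Phi_k(x^{(k,3)})+\Phi_k(x^{(k,4)})\Bigr).$$
Then $f_b(x_0)=1/2$. By (8) and the orthogonality of the rows of $H$,
$$f_b(x_{I,j})=\frac12+\sum_kH_{jk}\int\phi_k\chi_I=\frac12+b_{I,j}\,\theta|I|.$$
The numbers $\theta|I|$, summed over all pairs $(I,j)$, give $\theta rL=\sqrt{rL}/8$.

To see that $f_b\in\mathcal F_{4r}$, use orthogonality again:
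$$\sum_k\int\phi_k^2=\frac{\theta^2}{r^2}\sum_I|I|\sum_k\Bigl(\sum_jH_{jk}b_{I,j}\Bigr)^2=\theta^2L.$$
By the Cauchy–Schwarz inequality, the variations of the components add up to
$$4\sum_k\int|\phi_k|\le4\theta\sqrt{rL}=\frac12.$$
Since $f_b(x_0)=1/2$, this also shows that $f_b$ takes values in $[0,1]$.

When $r=1$, take $H=(1)$. The two middle variables then agree at every point used, and can be merged into one variable with component $-2\Phi_1$. □

When $d$ is much larger than $m$, linear functions already suffice. The following is essentially a result on random polytopes from [14]; we give a direct argument.

**Lemma 14** *For all positive integers $r$ and $t$, the class $\mathcal F_{100r2^t}$ contains a box of size $t\sqrt r/4$ on $rt$ points.*

**Proof:** Let $N=100r$, and draw $\xi_1,\dots,\xi_N$ independently and uniformly from $\{-1,1\}^r$. Khintchine's inequality gives $\mathbf E|\langle\xi_1,a\rangle|\ge1/\sqrt2$ for unit vectors $a$. Symmetrization and contraction [12] give
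$$\mathbf E\sup_{\|a\|_2=1}\Bigl(\mathbf E|\langle\xi_1,a\rangle|-\frac1N\sum_k|\langle\xi_k,a\rangle|\Bigr)\le2\sqrt{r/N}=\frac15.$$
So we can fix the $\xi_k$ with $\frac1N\sum_k|\langle\xi_k,a\rangle|\ge\|a\|_2/2$ for all $a\in\mathbf R^r$.

Index the variables by pairs $(k,s)$, with $k\le N$ and $s\in\{-1,1\}^t$. For $i\le r$ and $l\le t$, define a point by $x_{i,l}^{(k,s)}=\xi_{k,i}s_l$. For any $a=(a_1,\dots,a_t)\in(\mathbf R^r)^t$,
$$\max_{k,s}\sum_{i,l}a_{l,i}\,x_{i,l}^{(k,s)}=\max_k\sum_l|\langle\xi_k,a_l\rangle|\ge\frac12\sum_l\|a_l\|_2\ge\frac{\|a\|_1}{2\sqrt r}.$$
By the separation theorem, for each $b\in\{-1,1\}^{rt}$ there is a probability vector $\pi$ with $\sum_{k,s}\pi_{k,s}x_{i,l}^{(k,s)}=b_{i,l}/(2\sqrt r)$ for all $i,l$. Take $x_0=0$ and
$$f_b(x)=\frac12+\frac12\sum_{k,s}\pi_{k,s}\,\mathrm{sgn}(x^{(k,s)}),$$
where $\mathrm{sgn}(0)=0$. This function lies in the class, and $f_b(x_{i,l})=1/2+b_{i,l}/(4\sqrt r)$. □

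**Theorem 15** *For all $d,m\ge1$,*
$$M(\mathcal F_d,m)\ge c\min\left\{1,\frac{R(d,m)}m\right\}.$$
*Moreover, for $0<\delta\le1/16$ and any algorithm given $m$ examples, there are $f\in\mathcal F_d$ and $D$ such that, with probability greater than $\delta$,*
$$\|h-f\|_D\ge c\min\left\{1,\frac{R(d,m)+\ln(1/\delta)}m\right\}.$$

**Proof:** We first exhibit a box of size at least $c\min\{m,R(d,m)\}$ on at most $m$ points.

If $d\le2$, the functions $\frac12\pm\frac12\mathbf 1[x^{(1)}\ge1]$ give a box of size $1/2$ on one point.

If $3\le d<200m$, let $r$ be the largest power of 2 not exceeding $\max\{1,\min\{d,m\}/4\}$, and let $L=\lfloor\log_2(1+m/r)\rfloor$. Then $r\ge\min\{d,m\}/8$ and $L\ge\max\{1,\lfloor\log_2(m/d)\rfloor\}$, so Lemma 13 gives the box.

If $d\ge200m$, let $t=\min\{m,\lfloor\log_2(d/(100m))\rfloor\}$ and $r=\lfloor m/t\rfloor$. Lemma 14 gives a box of size at least $\sqrt{mt/32}$, which suffices.

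Lemma 12 now proves the first claim, and the second without the term $\ln(1/\delta)$. For that term, use the one-point box above. Give its point $x_1$ the mass
$$p=\min\left\{\frac12,\frac1{2m}\ln\frac1{4\delta}\right\},$$
and give the rest to $x_0$. The sample misses $x_1$ with probability $(1-p)^m\ge e^{-2pm}\ge4\delta$. Hence, for one of the two targets, the error is at least $p/2$ with probability at least $2\delta$. As $\ln(1/(4\delta))\ge\frac12\ln(1/\delta)$, taking the larger of the two lower bounds proves the second claim. □

**Corollary 16** *For $d\ge6$, the bounds of Theorems 8, 11 and 15 also hold when the target ranges over the additive functions from $\mathbf Q^d$ to $[0,1]$ that are nondecreasing in each variable.*

**Proof:** Such a function has $\sum_kV(f_k)=\sup f-\inf f\le1$, so the upper bounds apply.

For the lower bounds, take a function $f_b$ from a box in $\mathcal F_{\lfloor d/2\rfloor}$. Write each component as $f_k^+-f_k^-$, where $f_k^\pm$ are nondecreasing and $V(f_k^+)+V(f_k^-)=V(f_k)$. The function
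$$g(x,z)=\sum_kf_k^+(x^{(k)})-\sum_kf_k^-(-z^{(k)})$$
is nondecreasing in each variable, and $g(x,-x)=f_b(x)$. It takes the value $1/2$, and its oscillation is at most 1, so $1/4+g/2$ is $[0,1]$-valued. Thus every box in $\mathcal F_{\lfloor d/2\rfloor}$ gives a box of half the size in the monotone class. Since $R(\lfloor d/2\rfloor,m)\ge cR(d,m)$, the proof of Theorem 15 applies. □

## A Proof of Lemma 6

For any $G\subseteq\{-1,1\}^T$, let $e_i(G)$ count the pairs in $G$ that differ only in coordinate $i$. Let $W(G)$ be the largest weight of a set shattered by $G$, with $W(\emptyset)=0$. We show by induction on $|T|$ that
$$\sum_{i\in T}\gamma_ie_i(G)\le|G|\,W(G).\tag{A.1}$$
This is trivial when $T$ is empty.

Otherwise fix $j\in T$. Let $G_\cup$ and $G_\cap$ be the sets of patterns on $T\setminus\{j\}$ that have, respectively, at least one extension and both extensions in $G$. Then
$$|G|=|G_\cup|+|G_\cap|,\qquad e_j(G)=|G_\cap|,\qquad e_i(G)\le e_i(G_\cup)+e_i(G_\cap)\quad(i\ne j).$$
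Clearly $W(G_\cup)\le W(G)$. If $G_\cap$ shatters $U$, then $G$ shatters $U\cup\{j\}$, so $W(G_\cap)+\gamma_j\le W(G)$ whenever $G_\cap$ is nonempty. The induction hypothesis bounds the left side of (A.1) by
$$|G_\cup|\,W(G_\cup)+|G_\cap|\,\bigl(W(G_\cap)+\gamma_j\bigr)\le|G|\,W(G).$$

Finally, if $|G|\ge\frac342^{|T|}$, then $e_i(G)\ge|G|-2^{|T|-1}\ge|G|/3$ for every $i$. By (A.1), $W(G)\ge\gamma(T)/3$. □
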